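# Hardness of Inverse Mean-Ratio Optimization for Tetrahedral Meshes with Two Free Vertices per Element

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Munson [11] proved that the inverse mean-ratio objective of a tetrahedral mesh is convex in each vertex and that the block Jacobi preconditioner for the Newton method of [12] is positive definite. This report shows that the optimization problem nevertheless becomes hard as soon as two movable vertices may share an element, even if only a stationary point is wanted. We begin with the structural parameter and the known result.

**Definition 1.1** *A vertex of a mesh is free if it is not on the boundary. A mesh is $k$-free if no element has more than $k$ free vertices.*

**Proposition 1.2 ([11, Lemma 4.1 and Corollaries 5.2–5.4])** *Let the exponent $\alpha$ of the determinant in the metric lie in $[0,1]$. If all vertices but one are held fixed, the feasible positions of that vertex form a convex set on which the objective $F$ has a positive definite Hessian.*

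For a 1-free mesh, feasibility is thus a linear program, and one sweep of exact vertex minimizations reaches the global minimizer. For 2-free meshes we prove four lower bounds. They hold for every fixed rational ideal element and every fixed rational $\alpha\in(0,1]$, including the regular tetrahedron with $\alpha=2/3$. The domain is any fixed tetrahedron with rational vertices, and a feasible mesh is part of the input.

1. For each $c<1$, approximating $\min F$ within a factor $2^{L^c}$ is NP-hard, where $L$ is the bit length of the input. Returning the input mesh already achieves $2^{O(L)}$ (Theorem 5.2).
2. Deciding whether the mesh can be untangled after one boundary vertex has moved is NP-hard (Corollary 5.3).
3. Finding a feasible point with $\|\nabla F\|_2\le 1$ is complete for the local search class PLS of [8] (Theorem 6.4).
4. There are inputs of length polynomial in $d$ on which every feasible polygonal path to such a point has at least $(2^d-4)/40$ segments (Theorem 6.5). This bound is unconditional and covers every smoother that moves one vertex at a time without inverting an element.

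The meshes we construct contain extremely thin elements. We make no claim about meshes of bounded aspect ratio or about triangular meshes.

We know of no earlier complexity lower bound for this problem. Amenta, Bern, and Eppstein [3] place a single vertex optimally in linear time for many criteria, and [5] compares Newton's method with coordinate descent experimentally. Untangling is known to succeed under combinatorial hypotheses [2] or with an idealized inner minimization [6]. Outside meshing, finding a stationary point is PLS-complete for smooth functions given by Turing machines [7], and finding a KKT point of a box-constrained quadratic program is CLS-complete [4].

The closest geometric work shows that it is hard to extend a partial plane drawing [13] or to draw a graph in a polygon with holes [9]. From Lubiw, Miltzow, and Mondal [9], who build on [1], we take two ideas: an edge pivoting about an obstacle copies a value, and an edge passing a corner bounds a product. Here the obstacles must be produced by a triangulation of a convex body, and the gradient of the metric must be controlled on the entire feasible set.

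Section 2 states the mesh problem and an algebraic problem that it will simulate. Section 3 builds the mesh, and Section 4 describes its feasible set. Section 5 proves the first two bounds and Section 6 the last two.

## 2 Problem Description

Fix a rational $3\times3$ matrix $W$ with $\det(W)>0$, a rational $\alpha\in(0,1]$, and a tetrahedron $T$ with rational vertices. An *input* is a 2-free triangulation of $T$ with positively oriented elements $E$ and rational vertex coordinates $x^0$. For other coordinates $x$, let

$$
A_e(x)=\begin{bmatrix}x_{e_2}-x_{e_1}&x_{e_3}-x_{e_1}&x_{e_4}-x_{e_1}\end{bmatrix}W^{-1},\qquad
m_e(x)=\frac{\|A_e(x)\|_F^2}{3\det(A_e(x))^\alpha},\qquad F=\sum_{e\in E}m_e .
$$

The point $x$ is *feasible* if the boundary vertices are in their prescribed positions and every determinant is positive. Derivatives are taken with respect to the free vertices.

**Definition 2.1** *A product system consists of a rational box $B\subseteq[0,1]^n$, whose sides may be single points, and finitely many functions*

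$$f_k(s)=\kappa_k-\lambda_k(s)\mu_k(s).$$

*Here $\lambda_k,\mu_k$ are linear forms with integer coefficients that are nonnegative on $B$, and the $\kappa_k$ are rationals in $(0,\bar\kappa]$ for an integer $\bar\kappa$. The pattern of the system consists of $n$, $\bar\kappa$, and the forms.*

We always include a variable whose range is $\{1\}$, so the forms may be affine. If $\ell$ is an integer affine form and $0<\kappa\le1$, then $\kappa+\ell$ is an admissible function. Indeed, it equals $(b+\kappa)-(b-\ell)\cdot1$, where the integer $b\ge0$ bounds $\ell$ on the unit cube.

The letter $C$ denotes a number at least one that depends only on the pattern and on $T,W,\alpha$, and whose logarithm is bounded by a fixed polynomial in the bit length of the pattern. It may change between occurrences unless it has a subscript. In estimates, $O(y)$ is a quantity of size at most $Cy$; the expressions $2^{\pm O(L)}$ have their usual meaning. It is essential that $C$ depends neither on $B$ nor on the individual $\kappa_k$.

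## 3 Mesh Description

Given a product system, choose a rational $\gamma$ with

$$0<\gamma\le\min_k\kappa_k,\qquad \gamma\le 1/C,\qquad\text{and put }\delta=\gamma^2, \tag{1}$$

where $C$ is large enough for the finitely many estimates below. Seen from one corner of $T$, the free vertices will lie near points of a planar lattice. Their displacements, of order $\delta$, will carry the values of linear forms, and one needle-shaped element for each $k$ will have volume proportional to $f_k$.

By repeated doubling, write a program of polynomial length $J$ with three kinds of steps, in the following order.

- An *input step* $g\le n$ sets $z_g=s_g$.
- A *sum step* $g$ sets $z_g=z_i+\sigma z_j$, with $i,j<g$ and $\sigma=\pm1$.
- A *product step*, one for each $k$, names earlier values $z_i=-\lambda_k(s)$ and $z_j=-\mu_k(s)$. It has $\sigma=1$.

The *level* of $(a,b)\in\mathbb Z^2$ is $a+b$. For an input step put $h_g=-3g$. For the other steps choose $h_g\in\{-3g,-3g-1\}$ with $(-1)^{h_j-h_g}=\sigma$. These levels differ from each other by at least two. The *junction* $p_g$ is the point of level $h_g$ with first coordinate $8Jg$.

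Each input or sum step has a *bus*, consisting of the lattice points of level $h_g$ with $8Jg\le a\le 8J(J+1)$. Each sum or product step has a *row*, running from $p_g$ in direction $(1,0)$ and ending on bus $i$. It also has a *column*, running from $p_g$ in direction $(0,1)$ and ending on bus $j$. Rows and columns have length between $2$ and $3J$, so those of different steps are at distance at least five.

The lattice points on buses, rows, and columns are *nodes*. A bus point $v$ other than its junction has the *parent* $v+(-1,1)$. A row point other than the last has the parent $v+(1,0)$, and a column point other than the last has the parent $v+(0,1)$. So far no node has more than two parents. We supply the missing ones from lattice points that are not nodes, called *anchors*.

- An input junction $v$ receives $v+(-1,1)$ and $v+(0,1)$.
- The last point $v$ of a row receives $v+(0,1)$, and the last point of a column receives $v+(1,0)$.
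- Any other bus point $v$ with one parent receives one of $v+(1,0)$ and $v+(0,1)$ that is not a node. Their level carries no bus, and both lie on rows or columns only if $v$ is a junction.
- A remaining row point $v$ with one parent receives $v+(1,-1)$, and a remaining column point with one parent receives $v+(-1,1)$. The level of such a point carries no bus.

Finally, each product junction $p$ is replaced by two nodes $p'$ and $p''$, both located at $p$. The parents of $p'$ are $p+(1,0)$ and the anchor $p-(0,1)$. Those of $p''$ are $p+(0,1)$ and the anchor $p-(1,0)$. Every node now has exactly two parents, in nonparallel directions.

A *link* $vw$ consists of a node $v$ and a parent $w$. Let $\nu_{vw}(u)$ be $u_2$, $u_1$, or $u_1+u_2$ according as the link is horizontal, vertical, or diagonal. Thus $\nu_{vw}(u)=\pm\det(u,w-v)$. Define $\tau_{vw}(s)=s_g$ for the diagonal link of the input junction $p_g$. At the junction of $f_k$, define $\tau_{vw}=\kappa_k$ for the anchor link of $p'$ and $\tau_{vw}=1$ for that of $p''$. For all other links, $\tau_{vw}=0$.

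**Lemma 3.1** *The linear system*

$$\nu_{vw}(u_v+u_w)=\tau_{vw}(s)\quad\text{for all links }vw, \tag{2}$$

*with $u_w=0$ at anchors, has an inverse matrix of norm at most $C$. At the junction of $f_k$, its solution satisfies*

$$u_{p'}(s)=(\kappa_k,-\lambda_k(s)),\qquad u_{p''}(s)=(-\mu_k(s),1).$$

**Proof:** Order the nodes by decreasing level and then by increasing first coordinate. Parents that are nodes precede their children. The matrix is therefore block triangular, with entries $0$ and $1$ and unimodular $2\times2$ diagonal blocks. This bounds its inverse.

We show by induction on $g$ that $u_1+u_2=(-1)^az_g$ at the point $(a,b)$ of bus $g$. By (2) this sum alternates in sign along the bus, so it suffices to consider $p_g$, whose first coordinate is even. Input steps are immediate.

For any other step, the anchor at the last point of the row gives $u_1=0$ and hence $u_2=(-1)^az_i$ there. Alternation along the row gives $u_2=z_i$ at $p_g$. At the last point of the column we have $u=(z_j,0)$, and $h_j-h_g$ alternations give $u_1=\sigma z_j$ at $p_g$. This completes the induction for sum steps and, with the two anchor equations, proves the formulas for product steps. □

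Let $H$ be the hexagon with corners $\pm(1,1)/3$, $\pm(2,-1)/3$, and $\pm(-1,2)/3$. Its lattice translates tile the plane. For each link, $v+H$ and $w+H$ share a side with midpoint $(v+w)/2$. Put $K=40J^2$, and let $\Delta$ be the triangle with corners $(-K,-K)$, $(2K,-K)$, and $(-K,2K)$. Its interior contains the hexagons of all nodes and anchors.

The tiling divides $\Delta$ into *cells*. We cut the hexagon of each product junction $p$ into two cells along the diagonal through $\hat p=p+(1,1)/3$. Each node owns the cell around it; $p'$ and $p''$ each own the half adjacent to their parents.

The *door* of a link $vw$ is the segment of points $c$ on the common side for which

$$2\nu_{vw}(c-v)/\delta\in\tau_{vw}(B)+[-\gamma,\gamma]. \tag{3}$$

It has length at least $\gamma\delta/2$ and lies within $O(\delta)$ of $(v+w)/2$. The segment $p\hat p$ is also a door, between $p'$ and $p''$. Cutting the sides of the cells at the endpoints of doors produces *walls*, and the doors are among them. We triangulate each cell by joining its walls to its centroid.

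Place $\Delta$ in the plane of height zero, and let $q=(0,0,1)$. An orientation-preserving rational affine map takes the pyramid with base $\Delta$ and apex $q$ onto $T$. Its linear part and the inverse have norm at most $C$. We work in the coordinates of the pyramid, where

$$m_e=N_e/D_e^\alpha .$$

Here $D_e$ is six times the signed volume, and $N_e$ is a quadratic form in the edge matrix with eigenvalues in $[1/C,C]$.

The fixed vertices are $q$ and the vertices of the base triangulation. With each cell $v$ we associate the point

$$X_v=(r_v\xi_v,\ t_v),\qquad r_v=1-t_v .$$

Thus $\xi_v\in\Re^2$ is the projection of $X_v$ from $q$. If a node owns the cell, $X_v$ is a new free vertex. Otherwise it is the centroid, with $t_v=0$. In particular, $\xi_w=w$ for an anchor $w$.

Write $[a,b,c]=\det(b-a,c-a)$. In the following table $cc'$ is a wall, directed so that the cell $v$ is on its left. The vertices of each element are ordered to give the sign shown.

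| Occurs for | Vertices | $D_e$ |
|---|---|---|
| each wall of a node's cell $v$, with centroid $o$ | $X_v,c,c',o$ | $t_v[c,c',o]$ |
| each wall of any cell $v$, other than a door | $X_v,c,c',q$ | $r_v[c,c',\xi_v]$ |
| each door, between $v$ and $w$ | $X_v,X_w,c,q$ | $r_vr_w[\xi_v,c,\xi_w]$ |
| the same door | $X_v,X_w,c',q$ | $r_vr_w[\xi_w,c',\xi_v]$ |
| the same door | $X_v,X_w,c,c'$ | $r_vt_w[c,c',\xi_v]+t_vr_w[c',c,\xi_w]$ |

No element has more than two free vertices. The list has polynomial length and its combinatorics depend only on the pattern. We call the planar determinants in the table *brackets*. The element $X_{p'},X_{p''},p,q$ at the junction of $f_k$ is the *$k$th needle*, and its bracket is

$$P_k=\det(\xi_{p'}-p,\ \xi_{p''}-p).$$

## 4 Feasibility Properties

This section shows that the feasible meshes correspond, up to an error $O(\gamma)$, to the points of $B$ at which every $f_k$ is positive.

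**Lemma 4.1** *A placement of the free vertices is feasible if and only if $0<t_v<1$ for every node and all brackets are positive. In that case each $\xi_v$ is interior to its cell, the segment $\xi_v\xi_w$ crosses the door between $v$ and $w$ whenever there is one, and the elements triangulate the pyramid.*

**Proof:** Sufficiency follows from the table. Conversely, every side of a cell contains a wall that is not a door. Positivity of the elements in the first two rows therefore confines each free vertex to the interior of the pyramid over its own cell. Hence $0<t_v<1$, and $\xi_v$ is interior to the cell. This makes the brackets in the first, second, and last rows positive. The others are positive because $D_e>0$.

At a door, the four positive brackets say that $c,\xi_w,c',\xi_v$ is a convex quadrilateral, so its diagonals cross. To obtain the triangulation, first cone the pyramid over each cell from $X_v$. At each door, the segment $X_vX_w$ passes through the interior of the triangle $cc'q$. The two tetrahedra on that triangle can thus be replaced by the three around the segment. These flips involve disjoint pairs of tetrahedra and produce the table. □

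**Lemma 4.2** *For $s\in B$, put $\xi_v(s)=v+\delta u_v(s)$ at every node. At these positions $P_k=\delta^2f_k(s)$, and every other bracket is at least $\gamma\delta/C$.*

**Proof:** The first statement is Lemma 3.1.

Every wall has length at least $\gamma\delta/2$. Each centroid is at distance at least $1/C$ from the lines bounding its cell, and each $\xi_v(s)$ is within $O(\delta)$ of the center of its hexagon. This bounds all brackets that contain a wall, except those formed by $\xi_{p'}$ or $\xi_{p''}$ and a half of the cutting diagonal. Those equal $\delta(\kappa_k+\lambda_k)/3$ and $\delta(1+\mu_k)/3$, respectively, and both are at least $\gamma\delta/3$. The remaining bracket at the door $p\hat p$ is their sum minus $P_k$, which is at least $\delta/3-O(\delta^2)$.

Now consider the door of a link, and let $\omega$ be the midpoint of $\xi_v(s)$ and $\xi_w(s)$. By (2), $2\nu_{vw}(\omega-v)/\delta=\tau_{vw}(s)$. By (3), the numbers $\nu_{vw}(c-\omega)$ and $\nu_{vw}(c'-\omega)$ have opposite signs and absolute value at least $\gamma\delta/2$. Moreover,

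$$
\begin{aligned}
[\xi_v,c,\xi_w]&=\det(c-\omega,w-v)+O(\delta^2),\\
[\xi_w,c',\xi_v]&=-\det(c'-\omega,w-v)+O(\delta^2).
\end{aligned}
$$

The two leading terms have the same sign, and their sum $\det(c'-c,v-w)$ is positive. Each is therefore at least $\gamma\delta/2$, which dominates the error by (1). □

For a feasible $x$, define $s(x)\in B$ as follows. Its $g$th coordinate is the point of the $g$th side of $B$ nearest to

$$\big((\xi_{p_g})_1+(\xi_{p_g})_2-h_g\big)/\delta. \tag{4}$$

**Lemma 4.3** *At every feasible $x$, we have $\xi_v=\xi_v(s(x))+O(\gamma\delta)$ for every node and $1/C\le N_e\le C$ for every element.*

**Proof:** Write $\xi_v=v+\delta U_v$. For a link $vw$, let $y$ be the point where $\xi_v\xi_w$ crosses the door. Then $\xi_v-y=\rho(y-\xi_w)$ for some $\rho>0$. Applying $\nu=\nu_{vw}$ gives

$$\nu(U_v)+\rho\,\nu(U_w)=(1+\rho)\,\nu(y-v)/\delta. \tag{5}$$

Choose $C_0$ so that the door of every link lies within $C_0\delta$ of the midpoint of the link. Suppose both parents of $v$ satisfy $\|U_w\|_2\le Y$, where $C_0\le Y\le1/(8\delta)$. Then $\|y-\xi_w\|_2\ge1/4$. Since the cell has diameter less than two, $\rho\le8$. Thus (5) gives $|\nu(U_v)|\le25Y$ for both links of $v$, and $\|U_v\|_2\le100Y$. There are polynomially many nodes, so induction in the order of Lemma 3.1 gives $\|U_v\|_2\le C$ for all of them. The hypothesis $Y\le1/(8\delta)$ persists by (1).

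It follows that $\rho=1+O(\delta)$. By (3) and (5), $\nu(U_v+U_w)$ is within $O(\gamma)$ of $\tau_{vw}(B)$. That set is a single point except at the diagonal links of input junctions, where (4) selects its nearest point. Hence $U$ solves (2) for $s=s(x)$ with residual $O(\gamma)$, and Lemma 3.1 proves the first claim.

For the second, all edges have length at most $C$, and we need an edge of length at least $1/C$ in each element. One of $co$, $cq$, $c'q$, and $p\hat p$ serves, except in the last row of the table at the door of a link. There we have

$$1/4\le\|\xi_v-c\|_2\le(1+\|\xi_v\|_2)\,\|X_v-(c,0)\|_2 .\qquad\Box$$

**Corollary 4.4** *The mesh of a product system has the following properties.*

1. *Let $s\in B$ and $0<\theta\le1$ satisfy $f_k(s)\ge\theta$ for all $k$. The placement $x(s)$ with $\xi_v=\xi_v(s)$ and $t_v=1/2$ is feasible, $s(x(s))=s$, and $F(x(s))\le C(\theta\delta^2)^{-\alpha}$.*
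2. *For every feasible $x$ and every $k$, we have $0<P_k=\delta^2\big(f_k(s(x))+O(\gamma)\big)$. The $k$th needle contributes at least $P_k^{-\alpha}/C$ to $F(x)$.*

**Proof:** In the first case, Lemma 4.2 gives $D_e\ge\theta\delta^2/C$ for all $e$, and (2) gives $s(x(s))=s$. In the second, the needle has $D_e\le P_k$. Lemma 4.3 supplies the estimate for $P_k$ and the bounds on the numerators. □

## 5 Approximation Properties

Let $\varphi$ be a Boolean formula in conjunctive normal form with three literals per clause. Introduce $s_i\in[0,1]$ for each Boolean variable and a switch $s_0\in[1/8-\gamma,1]$. For each of these, including the switch, take the function

$$f_i=\tfrac7{64}-s_i(1-s_i)=\left(s_i-\tfrac18\right)\left(s_i-\tfrac78\right).$$

For each clause take the function

$$\tfrac{13}4-(s_0+\ell_1+\ell_2+\ell_3)\cdot1,$$

where a positive literal contributes $\ell=1-s_i$ and a negated one contributes $\ell=s_i$. The pattern does not depend on $\gamma$. All the functions are positive when $s_0=1/8-\gamma$ and the other $s_i$ vanish. Corollary 4.4 therefore gives a feasible $x^0$, whether or not $\varphi$ is satisfiable.

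**Lemma 5.1** *If $\varphi$ is satisfiable, then all functions are at least $7/64$ at some point with $s_0=1$, and $\inf F\le C\delta^{-2\alpha}$. Otherwise, every feasible $x$ has $s_0(x)\le1/6$ and $F(x)\ge(\gamma\delta^2)^{-\alpha}/C$.*

**Proof:** For the first statement, use a satisfying assignment and Corollary 4.4.

For the second, all functions are at least $-C\gamma\ge-1/100$ at $s(x)$. Each $s_i$ is therefore at most $1/6$ or at least $5/6$. The rounded assignment violates some clause, whose three terms $\ell$ are at least $5/6$. If $s_0\ge5/6$, the function of that clause would be at most $-1/12$. Thus $1/8-\gamma\le s_0\le1/6$, and so $f_0\le\gamma$. Corollary 4.4 now bounds the contribution of the needle of $f_0$. □

**Theorem 5.2** *For every fixed $c<1$, it is NP-hard to approximate the optimal value of $F$ within a factor $2^{L^c}$ on 2-free meshes of $T$, where $L$ is the bit length of the input, including a feasible point $x^0$. The value $F(x^0)$ is always within a factor $2^{O(L)}$ of the optimum.*

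**Proof:** Take $\gamma=2^{-b}$. The number of elements is polynomial in $|\varphi|$ and independent of $b$. The bit length of each coordinate is at most a constant times $b+\log C$. Thus $L\le|\varphi|^ab$ for a constant $a$. The two cases of Lemma 5.1 are separated by a factor $2^{\alpha b}/C$. If $b$ is a sufficiently high fixed power of $|\varphi|$, then (1) holds and this factor exceeds $2^{2L^c}$.

For the last statement, the determinants at $x^0$ are positive rationals of size at least $2^{-O(L)}$, so $F(x^0)\le2^{O(L)}$. Every element of a 2-free mesh has a fixed edge, whose length is at least $2^{-O(L)}$. At a feasible point its volume is at most that of $T$, because the signed volumes always sum to the volume of $T$. Hence $F\ge2^{-O(L)}$. □

**Corollary 5.3** *Suppose one boundary vertex of a feasible 2-free mesh of $T$ is moved within a face of $T$, in such a way that the boundary triangulation remains valid. It is NP-hard to decide whether the free vertices can be placed so that all elements are positively oriented.*

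**Proof:** Change the range of $s_0$ to $[1/2,1]$. By (3), this moves one endpoint of one door along its side and changes no other fixed vertex. If $\varphi$ is satisfiable, Corollary 4.4 gives a feasible placement. If it is not, the proof of Lemma 5.1 shows that a feasible placement would have $s_0(x)\le1/6$, which is outside the range. □

## 6 Stationarity Properties

By Proposition 1.2, the stationary points of $F$ are exactly the meshes that cannot be improved by moving one vertex. To control them, we add a needle so thin that it acts as an objective while all other elements act as barriers.

Let $\Phi$ be an integer linear form that is nonnegative on $B$, and let $\theta\in(0,1]$ be rational. Call $s\in B$ *improvable* if some $s'\in B$ satisfies

$$\Phi(s')\ge\Phi(s)+\theta,\qquad f_k(s)+\nabla f_k(s)^T(s'-s)\ge\theta\quad\text{for all }k. \tag{6}$$

**Lemma 6.1** *Given a product system, $\Phi$, $\theta$, and a rational $s^0\in B$ at which all $f_k$ are positive, one can construct in polynomial time a 2-free mesh of $T$ and a feasible $x^0$ with $s(x^0)=s^0$, such that every feasible $x$ has the following properties.*

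1. *$f_k(s(x))\ge-\theta$ for all $k$.*
2. *If $s(x)$ is improvable, then $\|\nabla F(x)\|_2>1$.*

**Proof:** Number the given functions from one, and let the integer $b$ bound $\Phi$ on the unit cube. Add a variable with range $\{\zeta\}$, where $0<\zeta\le1$, and the function

$$f_0=\zeta(b+1)-(b-\Phi)\zeta=\zeta(1+\Phi).$$

The pattern does not depend on $\zeta$, which is fixed at the end of the proof. Build the mesh with $\gamma\le\theta\zeta/C$ in addition to (1), and put $x^0=x(s^0)$. Corollary 4.4 gives the first property.

Let $x$ be feasible, and suppose that $s=s(x)$ and $s'$ satisfy (6). Give the free vertices the velocities

$$\dot\xi_v=\xi_v(s')-\xi_v,\qquad \dot t_v=\beta\left(\tfrac12-t_v\right),$$

with $0<\beta\le1$ chosen below. By Lemma 4.3, $\dot\xi_v=O(\delta)$.

Every bracket $P$ is a polynomial in the $\xi_v$ of degree at most two, with quadratic part zero or $\pm\det(\xi_v,\xi_w)$. Hence $P+\dot P=P(\xi(s'))+O(\delta^2)$. If $P$ does not belong to a needle, Lemma 4.2 and (1) give $P+\dot P\ge\delta^2$. For the needles, Lemmas 3.1 and 4.3 give

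$$P_k=\delta^2\big(f_k(s)+O(\gamma)\big),\qquad \dot P_k=\delta^2\big(\nabla f_k(s)^T(s'-s)+O(\gamma)\big).$$

By (6), every bracket other than $P_0$ therefore satisfies $P+\dot P\ge\theta\delta^2/2$. Also $P_0\le C\zeta\delta^2$ and $\dot P_0\ge\theta\zeta\delta^2/2$, so that

$$\dot P_0/P_0\ge\theta':=\theta/C_1 .$$

The vertices have speed $O(\beta+\delta)$, so $\dot N_e/N_e=O(\beta+\delta)$ by Lemma 4.3. Since $\delta\le\theta/C$, we may choose $\beta=\theta/C_2$ so that $\beta\le\theta'/8$ and $|\dot N_e/N_e|\le\alpha\theta'/4$ for all $e$.

Consider an element other than the needle of $f_0$. Discard terms of $D_e$ that vanish identically, and insert factors equal to one where needed. Then $D_e$ is a sum of one or two products $\Pi=\phi_1\phi_2\phi_3$ of positive factors. One factor is a bracket. Each of the other two is a $t$, an $r$, or $1$, and satisfies $\phi+\dot\phi\ge\beta/2$. With $\eta=\beta^2\theta\delta^2/8$, the arithmetic-geometric mean inequality yields

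$$\frac{\dot\Pi}{\Pi}=\sum_{i=1}^3\frac{\phi_i+\dot\phi_i}{\phi_i}-3\ \ge\ 3\left(\frac\eta\Pi\right)^{1/3}-3\ \ge\ 3\left(\frac\eta{D_e}\right)^{1/3}-3 .$$

The same lower bound then holds for $\dot D_e/D_e$, and so

$$\dot m_e\le\alpha m_e\left(4-3(\eta/D_e)^{1/3}\right).$$

The right side is positive only when $D_e\ge\eta/3$. Thus $\dot m_e\le C\eta^{-\alpha}\le C(\theta^3\delta^2)^{-\alpha}$, however close the element is to collapse.

For the needle of $f_0$ we use $\dot r/r\ge-\beta$, which gives $\dot D_e/D_e\ge\theta'-2\beta\ge3\theta'/4$. By Corollary 4.4,

$$\dot m_e\le-\alpha\theta'm_e/2\le-\theta(\zeta\delta^2)^{-\alpha}/C .$$

Summing over the elements, we find a $C_3$, independent of $\zeta$, such that

$$\dot F\le\delta^{-2\alpha}\left(C_3\theta^{-3\alpha}-\theta\zeta^{-\alpha}/C_3\right),\qquad \|\dot x\|_2\le C_3 .$$

A power of two $\zeta$ of polynomial bit length makes the parenthesis less than $-C_3$. Then $\|\nabla F(x)\|_2>1$. □

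We apply the lemma to the PLS-complete problem ITER [10], in the form of [7, Definition 2.2]. Its input is a Boolean circuit computing a map $S$ of $\{0,\dots,2^d-1\}$ to itself with $S(0)>0$. A solution is an integer $v$ with $S(v)<v$, or with $S(v)>v$ and $S(S(v))=S(v)$. Call $v$ *live* if $S(v)>v$. If $v$ is live and $S(v)$ is not, then one of the two is a solution.

The encoding passes the current value around several copies of the circuit, as is customary in PLS reductions [14], and relaxes complementarity conditions as in [15]. Let the circuit have gates with two inputs. Number its input wires $1,\dots,d$ and its output wires $o_1,\dots,o_d$, least significant first. For $j\in\mathbb Z/4\mathbb Z$, *block* $j$ consists of an amplitude $a_j$ and a variable $y^j_{i,b}$ for each wire $i$ and bit $b$. All have range $[0,1]$. Put

$$\mathrm{In}_j=\sum_{i=1}^d2^{i-1}y^j_{i,1},\qquad \mathrm{Out}_j=\sum_{i=1}^d2^{i-1}y^j_{o_i,1},\qquad \Phi=\sum_j\mathrm{In}_j .$$

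Consider the following conditions, for every $j$.

- (a) $a_0+a_1+a_2+a_3=1$, and $y^j_{i,0}+y^j_{i,1}=a_j$ for every wire $i$.
- (b) $y^j_{i,1-b}\le y^j_{i',1-b'}+y^j_{i'',1-b''}$ whenever the gate producing wire $i$ from wires $i',i''$ maps $(b',b'')$ to $b$.
- (c) $\mathrm{In}_j+a_j\le\mathrm{Out}_j$.
- (d) $a_ja_{j+2}\le0$, $\ y^j_{i,0}\,y^j_{i,1}\le0$, and $y^j_{o_i,b}\,y^{j+1}_{i,1-b}\le0$, for $i\le d$ and both bits $b$.

Write each condition as $G(s)\le0$, using two inequalities for an equation. The product system consists of the functions $\kappa-G$. Its pattern does not depend on $\kappa$. We take $\kappa=1/C$, with $C$ a sufficiently large integer, and $\theta=\kappa/10$.

Let $s^{j,v}$ be the point with $a_j=1$, with $y^j_{i,b}=1$ when wire $i$ has value $b$ on input $v$, and with all other block variables zero. If $v$ is live, this point satisfies (a)–(d). If $S(v)$ is live too, so does the whole segment from $s^{j,v}$ to $s^{j+1,S(v)}$. We start from $s^0=s^{0,0}$. Call block $j$ *large* if $a_j\ge1/5$.

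**Lemma 6.2** *Let $s\in B$ satisfy $G(s)\le2\kappa$ for all $G$. Then some block is large. Each large block $j$ determines a live value $v$ such that, up to $O(\kappa)$, block $j$ agrees with $a_js^{j,v}$, block $j+1$ agrees with $a_{j+1}s^{j+1,S(v)}$, and block $j+2$ vanishes. Moreover, for some $C_4$,*

$$\Phi(s)\le v+a_{j+1}(S(v)-v)-a_{j-1}+C_4\kappa. \tag{7}$$

**Proof:** A large block $j$ exists by (a). For each input wire, one of $y^j_{i,0},y^j_{i,1}$ is at least $1/11$ by (a), and the other is at most $22\kappa$ by (d). The larger ones give the bits of $v$. Induction over the gates, using (b), shows that the variable for the wrong value of every wire is $O(\kappa)$. Then (a) determines block $j$. Condition (c) gives $a_j(v+1-S(v))\le C\kappa$, so $v$ is live.

By (d), the variables for the wrong input bits of block $j+1$, relative to $S(v)$, are $O(\kappa)$. The same induction determines that block. Also $a_{j+2}=O(\kappa)$ by (d), and (a) bounds the rest of block $j+2$.

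Finally, (d) gives $y^{j-1}_{o_i,b}=O(\kappa)$ unless $b$ is the $i$th bit of $v$. Hence $\mathrm{Out}_{j-1}=a_{j-1}v+O(\kappa)$, and (c) gives $\mathrm{In}_{j-1}\le a_{j-1}(v-1)+C\kappa$. Adding the four blocks and using (a) proves (7). □

Opposite blocks cannot both be large, so some large block has a predecessor that is not large.

**Lemma 6.3** *In Lemma 6.2, suppose that block $j$ is large and block $j-1$ is not. If $S(v)$ is live, then $s$ is improvable.*

**Proof:** For an $\varepsilon\in[0,1/10]$ to be chosen, let

$$a'=a_{j+1}+\varepsilon<1,\qquad s'=(1-a')s^{j,v}+a's^{j+1,S(v)} .$$

By (7),

$$\Phi(s')-\Phi(s)\ge\varepsilon+a_{j-1}-C_4\kappa. \tag{8}$$

Since $s'$ satisfies (a)–(d), the affine functions satisfy (6). For a product $G=s_ks_l$ we may assume $s'_l=0$. Then

$$G(s)+\nabla G(s)^T(s'-s)=s_l(s'_k-s_k),$$

and we must bound this quantity by $9\kappa/10$. Only the case $s'_k>0$ needs attention. Put $C_5=C_4+100$.

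Suppose first that $a_{j-1}\ge C_5\kappa$, and take $\varepsilon=0$. The gain in (8) is at least $\kappa$. By (d), $a_{j+1}\le1/50$, so $a_j\ge4/5-1/50-C\kappa$. There are three possibilities.

- If $s_k$ is in block $j$, then $s_k\ge3/4$. The quantity is at most $s_ls_k/3\le2\kappa/3$.
- If $s_k$ is $a_{j+1}$, the quantity is zero.
- If $s_k$ is another variable of block $j+1$, then $s'_k-s_k=O(\kappa)$. Its partner lies in block $j$, $j+1$, or $j+2$ and vanishes in $s'$, so $s_l=O(\kappa)$. The quantity is $O(\kappa^2)$.

Suppose instead that $a_{j-1}<C_5\kappa$. Then every coordinate of $s$ is within $C_6\kappa$ of the corresponding coordinate of $(1-a_{j+1})s^{j,v}+a_{j+1}s^{j+1,S(v)}$, for some $C_6$. Take $\varepsilon=1/(10C_6)$. The gain in (8) is again at least $\kappa$. We have $s_l\le C_6\kappa$ and $s'_k-s_k\le\varepsilon+C_6\kappa$, so the quantity is at most $\kappa/10+O(\kappa^2)$. □

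**Theorem 6.4** *Given a 2-free mesh of $T$, a feasible point $x^0$, and a rational $\epsilon\in(0,1]$, finding a feasible $x$ with $\|\nabla F(x)\|_2\le\epsilon$ is PLS-complete. It is PLS-hard already for $\epsilon=1$.*

**Proof:** Apply Lemma 6.1 to the system above, and let $x$ be feasible with $\|\nabla F(x)\|_2\le1$. Then $s(x)$ satisfies the hypothesis of Lemma 6.2 and is not improvable. Read $v$ from a large block whose predecessor is not large. By Lemmas 6.2 and 6.3, $v$ is live and $S(v)$ is not. This solves ITER.

For the reduction in the other direction, consider the feasible points with $F\le F(x^0)+1$. As in Theorem 5.2, every element has a fixed edge of length at least $2^{-O(L)}$ and has bounded volume. On this set all determinants are therefore at least $2^{-O(L)}$, and all edge lengths are at most $2^{O(L)}$. Hence we can compute an integer $\Lambda=2^{O(L)}$ such that all points within $1/\Lambda$ of the set are feasible and satisfy $\|\nabla^2F\|_2\le\Lambda$.

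Let $M$ be the number of scalar unknowns, and put $h=\epsilon/(M\Lambda)$. Let $\tilde F$ approximate $F$ within $\Lambda h^2/8$ by an integer multiple of that number; it can be evaluated in polynomial time. Consider local search with cost $\tilde F$ over the feasible points of $x^0+h\mathbb Z^M$ satisfying $\tilde F\le\tilde F(x^0)$, with coordinate steps of length $h$. These points lie in the set above and have polynomial bit length.

If $\|\nabla F\|_2>\epsilon$ at such a point, some partial derivative exceeds $\Lambda h$ in absolute value. The corresponding step lowers $F$ by at least $\Lambda h^2/2$, and so lowers $\tilde F$. Every local optimum is therefore a solution. □

**Theorem 6.5** *For every $d\ge3$ there is a 2-free mesh of $T$ with a feasible point $x^0$, of total bit length polynomial in $d$, with the following property. Every polygonal path of feasible points from $x^0$ to a point with $\|\nabla F\|_2\le1$ has at least $(2^d-4)/40$ segments.*

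**Proof:** Use the mesh for $S(v)=\min(v+1,2^d-1)$, and parametrize the path by $[0,1]$. The map $s(x)$ is continuous, and Lemma 6.2 applies along the entire path.

Let $Z_v$ be the set of parameters at which some large block has value $v$. These sets are closed and cover $[0,1]$. We have $0\in Z_0$, and $1\in Z_{2^d-2}$ by Lemmas 6.1 and 6.3. Two blocks that are large at the same time are adjacent and have consecutive values. For each $v$, the closed sets $\bigcup_{w<v}Z_w$ and $\bigcup_{w>v}Z_w$ are therefore disjoint.

Starting with $\psi_0=0$, connectedness of $[\psi_{v-1},1]$ gives a parameter $\psi_v>\psi_{v-1}$ in neither set, for $v=1,\dots,2^d-3$. At $\psi_v$ exactly one block is large, and it has value $v$. The other three amplitudes sum to at most $2/5+C\kappa$. Thus $Y=\sum_jy^j_{1,1}$ is at least $3/5-C\kappa$ for odd $v$ and at most $2/5+C\kappa$ for even $v$. Its total variation is at least $(2^d-4)/10$.

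Along one straight segment of the path, (4) is a quotient of affine functions with positive denominator, and hence is monotone. Each coordinate of $s(x)$ then has variation at most one, and $Y$ has variation at most four. Dividing the two bounds proves the theorem. □

By Proposition 1.2, moving one vertex between two feasible positions traces a feasible segment. Theorem 6.5 therefore bounds the number of updates made by block coordinate descent, in any order and with exact subproblem solves. It also applies to Newton-type methods with any preconditioner, provided that no element inverts along a step. A method that jumps across infeasible points is not covered by Theorem 6.5, but it remains subject to Theorem 6.4.
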